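\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathcal R}
\newcommand{\K}{\mathcal K}
\newcommand{\Sym}{\mathbb S_0}
\newcommand{\trP}{\operatorname{tr}_P}

\begin{document}

\title{Trimmed Estimators for Robust Learning of\\ Dense Ising Models at Any Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the interaction matrix of an Ising model on $p$ variables when an adversary has replaced a constant fraction of the observations. We introduce a family of trimmed estimators in which every observation carries its own parameter and is trimmed according to its share of the regularizer. For every model with bounded spectral norm and bounded local fields, and every corruption fraction below one half, we obtain trace-norm error $\widetilde O(\sqrt p)$ in polynomial time from $\widetilde O(p^2)$ observations. The trivial error is of order $p$, and no estimator can improve on order $\sqrt p$. When outliers form a majority, the same accuracy is attained by a short list. No sparsity, mixing or covariance condition is needed. In particular, the Sherrington--Kirkpatrick spin glass can be learned at every fixed temperature with relative error $p^{-1/2+o(1)}$ from $p^{2+o(1)}$ observations of which $49\%$ are adversarial, and both exponents are optimal.
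\end{abstract}

\section{Introduction}

Ising models are the basic graphical models for binary data, and estimating their interaction matrix $J^*\in\mathbb R^{p\times p}$ is a central problem of high-dimensional statistics. With clean data, efficient methods are available for sparse graphs \citep{RWL10,Bresler15,VMLC16} and more generally for \emph{bounded width}, that is, when the rows of $J^*$ are bounded in $\ell_1$ \citep{KM17}. Dense models have been understood only recently. The prime example is the Sherrington--Kirkpatrick (SK) model, whose interactions are independent with size $\beta/\sqrt p$, so that its width is of order $\sqrt p$. \citet{GM24} showed how to learn it at high temperature, and \citet{CK24} reached low temperatures.

Much less is known when some observations are corrupted. \citet{YLA16} developed a general theory of trimmed regularized M-estimators, which discard the observations with the largest loss. Their bounds for Gaussian graphical models depend on the magnitude of the outliers, and they leave generalized linear models as a direction for future work. For Ising models, \citet{Lindgren19} showed that a small amount of corruption prevents exact graph recovery, and \citet{PSBR20} obtained nearly tight rates with exponential-time estimators. The closest result to ours is that of \citet{DKSS21}. For a sufficiently small corruption fraction $\epsilon$ and no external field, they achieve Frobenius error $O(\epsilon\log(1/\epsilon))$ in polynomial time under Dobrushin's condition, which requires width less than one. Their method relies on concentration of the sufficient statistics and on efficient sampling from the model.

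Neither tool is available at low temperature. There the clean observations may split into many distant clusters, and their covariance may have eigenvalues of order $p$, so a direction of large variance is no evidence of outliers. Robustifying the $p$ nodewise regressions separately does not settle the problem either. An adversary can move any one row of $J^*$ by order $\epsilon$, and adding up row-wise guarantees gives trace-norm error of order $\epsilon p$. For the SK model this is a constant fraction of $\|J^*\|_*$.

In this paper we show that trace-norm error $\widetilde O(\sqrt p)$ is attainable in polynomial time at any temperature and for any fixed fraction of outliers, with a list of candidates when that fraction is at least one half. The result covers all bounded-width models and, with a $p^{o(1)}$ factor, the SK model. A matching lower bound holds in the neighborhood of every model, including those satisfying Dobrushin's condition. To our knowledge, no polynomial-time estimator was previously known to be even consistent for the low-temperature SK model under a constant fraction of outliers.

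The method has three ingredients. First, every observation receives its own parameter, and the parameters are tied together by a common ellipsoid. This relaxation is due to \citet{CSV17}, whose analysis needs a bound on the fluctuations of the gradients at every parameter value. We give a trimming rule that needs such a bound only at the true parameter. Second, we prove that bound at all temperatures through a discrete Bochner identity, of the kind used by \citet{BCDP06} to study spectral gaps. Third, we correct each individual parameter by a Newton step based on its own observation alone, and then aggregate the results robustly. The correction is an analogue of the de-sparsified graphical Lasso \citep{JvdG15}. That a single Ising sample can be informative about a low-complexity family of parameters was shown by \citet{DDDK21}.

Section~\ref{sec:setup} introduces the setting and the family of estimators. Section~\ref{sec:theory} states a general guarantee, the main theorem for Ising models, and the lower bound. Section~\ref{sec:opt} gives the complete algorithm. The proofs are in the Appendix.

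\section{A General Framework for Trimming with Individual Parameters}\label{sec:setup}

\paragraph{Motivating Example: Ising Models.}
Let $\Sym$ be the space of symmetric $p\times p$ matrices with zero diagonal. We write $\op\cdot$, $\fro\cdot$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\|\cdot\|$ for the Euclidean norm. A parameter $\theta=(b,J)\in\mathbb R^p\times\Sym$ defines a distribution on $\{-1,1\}^p$ and a vector of \emph{local fields}:
\[
P_\theta(x)\propto \exp\big(b^\top x+\tfrac12x^\top Jx\big),\qquad f_\theta(x)=b+Jx .
\]
A clean sample of size $n$ is drawn independently from $P_{\theta^*}$, where $\theta^*=(b^*,J^*)$. An adversary who knows $\theta^*$ and the sample keeps a set $G$ of $h$ ``good'' observations of its choice, and replaces the remaining set $B$ by arbitrary points of $\{-1,1\}^p$. We observe the result $x_1,\dots,x_n$ and wish to estimate $J^*$. The external field $b^*$ is an unknown nuisance parameter.

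For a point $x$ and a coordinate $v$, put
\[
\rho_{\theta,v}=e^{-2x_vf_{\theta,v}(x)},\qquad \zeta_{\theta,v}=\tfrac12x_v(1+\rho_{\theta,v})=\frac{x_v}{2P_\theta(x_v\mid x_{-v})}.
\]
We use the following convex loss, a relative of the interaction screening objective of \citet{VMLC16}:
\begin{equation}\label{eq:loss}
\ell(\theta;x)=\sum_{v=1}^p\Big(\tfrac14\rho_{\theta,v}-\tfrac12x_vf_{\theta,v}(x)\Big).
\end{equation}
Its first and second derivatives in the $v$th local field are $-\zeta_{\theta,v}$ and $\rho_{\theta,v}$.

\paragraph{A family of trimmed estimators.}
Now let $\ell_1,\dots,\ell_n$ be any differentiable convex losses on a Euclidean space, with nonempty compact convex constraint sets $\K_i$. For a positive semidefinite operator $Y$ on that space, define
\[
\|\theta\|_Y^2=\inf\{s\ge0:\theta\otimes\theta\preceq sY\}
=\inf\Big\{s:\begin{pmatrix}Y&\theta\\ \theta^\top&s\end{pmatrix}\succeq0\Big\}.
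\]
Let $\R(Y)$ be a regularizer that is continuous, subadditive, positively homogeneous, and positive for $Y\neq0$. Given weights $w\in[0,1]^n$, consider the convex program
\begin{equation}\label{eq:program}
\operatorname*{minimize}_{Y\succeq0,\ \theta_i\in\K_i}\quad \frac1n\sum_{i:\,w_i>0}w_i\Big(\ell_i(\theta_i)+\lambda\|\theta_i\|_Y^2\Big)+\lambda\R(Y).
\end{equation}
Penalties of this variational form are familiar from multi-task learning \citep{AEP08}. We trim according to the penalty $\|\theta_i\|_Y^2$ rather than the loss, since an outlier can have a perfectly typical loss.

\medskip
\noindent\textbf{Procedure \textsc{Trim}} (index set $S$, parameters $\lambda,N_0>0$ and $\gamma\in(0,1)$). Start with $w$ equal to the indicator of $S$, and repeat:
\begin{enumerate}
\item Solve \eqref{eq:program}. If $\R(Y)\le 3N_0/\gamma$, return $w$, $Y$ and the $\theta_i$.
\item For $w_i>0$ put $s_i=\|\theta_i\|_Y^2$, and update $w_i\leftarrow w_i(1-s_i/\max_js_j)$.
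\end{enumerate}

For Ising models we take $\ell_i=\ell(\cdot\,;x_i)$. Writing $Y=\sum_a(b_a,J_a)\otimes(b_a,J_a)$, we use
\begin{equation}\label{eq:reg}
\R(Y)=\sum_a\|b_a\|^2+p\,\Big\|\sum_aJ_a^2\Big\|_{\mathrm{op}} .
\end{equation}
Both sums are linear functions of $Y$, so the value does not depend on the decomposition.

\section{Statistical Guarantees of the Trimmed Estimators}\label{sec:theory}

Fix a target $\theta^*$ and a set $G_0\subseteq S$, and let $g_i=\nabla\ell_i(\theta^*)$. We need two conditions. Neither involves the observations outside $G_0$, or any gradient away from $\theta^*$.
\begin{description}
\item[(C-1) (Feasibility)] $\theta^*\in\K_i$ for all $i\in G_0$, and $\R(\theta^*\otimes\theta^*)\le N_0^2$.
\item[(C-2) (Score bound)] $\frac1n\sum_{i\in G_0}\ip{g_i}{Yg_i}\le\tau^2\,\R(Y)$ for all $Y\succeq0$.
\end{description}

\begin{theorem}\label{thm:general}
\textsc{Trim} solves at most $n+1$ convex programs. Under \textnormal{(C-1)} and \textnormal{(C-2)}, with $\lambda=\tau/\gamma$, its output satisfies
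\[
\sum_{i\in G_0}(1-w_i)\le\gamma n,\qquad \frac1n\sum_iw_i\|\theta_i\|_Y^2=\R(Y)\le\frac{3N_0}\gamma,
\]
\[
\frac1n\sum_{i\in G_0}w_i\ip{\nabla\ell_i(\theta_i)-\nabla\ell_i(\theta^*)}{\theta_i-\theta^*}\le\frac{6\tau N_0}{\gamma}.
\]
\end{theorem}

For Ising models the last quantity measures the squared error of the fitted local fields, and $N_0$ is of order $\sqrt p$. The theorem thus replaces the trivial bound $p$ by its square root.

\subsection{Statistical Guarantees for Ising Models}

Let $W(x)=\exp\|f_{\theta^*}(x)\|_\infty$. We assume the following, for known $\Lambda\ge1$, $\eta>0$ and an integer $k\ge1$.
\begin{description}
\item[(IS1) (Spectral bound)] $\op{J^*}\le\Lambda$ and $\|b^*\|\le\Lambda\sqrt p$.
\item[(IS2) (Local fields are rarely large)] $\E_{\theta^*}\big[W^8\,\mathbf 1\{W>e^\Lambda\}\big]\le p^{-2}$.
\item[(C-$h$) (Number of good observations)] $h/n\ge \frac1{k+1}+\eta$.
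\end{description}
The case $k=1$ of (C-$h$) allows any corruption fraction below one half. Throughout, $p\geq2$, and $C$ denotes a quantity of the form $(e^{\Lambda}/\eta)^{c}$, where $c$ is an absolute constant that may change between occurrences.

\begin{theorem}\label{thm:main}
Suppose that \textnormal{(IS1)}, \textnormal{(IS2)} and \textnormal{(C-$h$)} hold and that $n\ge Cp^2\log p$. Algorithm~1 runs in time polynomial in $n$ and $p$ and returns at most $k$ matrices. With probability at least $1-p^{-5}$, whatever the adversary does, one of them satisfies
\[
\|\widehat J-J^*\|_*\le C\sqrt p\,(\log p)^{3/2}\qquad\text{and}\qquad \fro{\widehat J-J^*}\le Cp^{1/4}(\log p)^{3/4}.
\]
\end{theorem}

\begin{corollary}[Bounded width]\label{cor:width}
Theorem~\ref{thm:main} applies to every Ising model with $|b_v^*|+\sum_u|J^*_{uv}|\le\Lambda$ for all $v$.
\end{corollary}

\begin{corollary}[SK model]\label{cor:sk}
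Fix $\beta>0$, $b_0\geq0$ and $\eta>0$. Let $J^*_{uv}=\beta g_{uv}/\sqrt p$, where the $g_{uv}$, $u<v$, are independent standard Gaussians or independent uniform signs. Let $b^*$ be deterministic with $\|b^*\|_\infty\le b_0$. Under \textnormal{(C-$h$)}, with $p^{2+o(1)}$ observations and with probability $1-o(1)$, one of the at most $k$ matrices returned by Algorithm~1 satisfies
\[
\frac{\|\widehat J-J^*\|_*}{\|J^*\|_*}\le p^{-1/2+o(1)}\qquad\text{and}\qquad\frac{\fro{\widehat J-J^*}}{\fro{J^*}}\le p^{-1/4+o(1)} .
\]
\end{corollary}

\paragraph{Remarks.}
For every $r\ge1$, the error in Theorem~\ref{thm:main} is a matrix of rank at most $r$ plus a matrix of Frobenius norm at most $\|\widehat J-J^*\|_*/\sqrt r$. For fixed $\Lambda$ and $\eta$, the Frobenius error is therefore polylogarithmic once one percent of the directions are set aside.

The theorem also covers mixtures, without any separation condition. Each component that satisfies (IS1) and (IS2) and supplies enough observations for (C-$h$) can play the role of $P_{\theta^*}$, so the list approximates all of these components.

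\paragraph{When the Second Moments Are Bounded.}
In this case the Frobenius error itself can be made polylogarithmic.

\begin{corollary}\label{cor:cov}
In addition to the assumptions of Theorem~\ref{thm:main}, suppose that $b^*=0$, that $\op{\E_{\theta^*}xx^\top}\le M$ for a known $M$, and that $n\ge Cp^2\log^2p$. Then a polynomial-time algorithm returns at most $k$ matrices, one of which satisfies $\fro{\widehat J-J^*}\le C\sqrt M\log^2p$ with probability at least $1-p^{-5}$.
\end{corollary}

For the Gaussian SK model with $\beta<1$ and no external field, $\op{\E_{\theta^*}xx^\top}$ has bounded expectation \citep{EG24}. Corollary~\ref{cor:cov} thus gives Frobenius error $p^{o(1)}$ in the entire high-temperature phase.

\subsection{Optimality of the Guarantees}

Let $\epsilon=|B|/n$, and let $Z\in\Sym$ have independent standard Gaussian entries above the diagonal.

\begin{theorem}\label{thm:lower}
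Let $p$ exceed an absolute constant. Fix any $b^*$ and any $J^0\in\Sym$, and put $J^*=J^0+sZ$, where
\[
0<s\le\max\Big\{\frac{\epsilon}{10p},\ \frac1{100\sqrt n}\Big\}.
\]
There is an adversary with the following property. For any procedure that returns at most $p$ matrices in $\Sym$, with probability at least $0.9$ all of them satisfy $\|\widehat J-J^*\|_*>sp^{3/2}/4$.
\end{theorem}

If $J^0=0$ and $s=\epsilon/(10p)$, then $J^*$ satisfies Dobrushin's condition with high probability. Hence error of order $\epsilon\sqrt p$ is unavoidable even there. A Gaussian SK matrix can also be written as $J^0+sZ$ with $J^0$ independent of $Z$, provided that $s^2\le\beta^2/p$. For that model and $n\ge p/\beta^2$, every estimator therefore has error $\Omega(\epsilon\sqrt p+p^{3/2}/\sqrt n)$. For fixed $\epsilon>0$, the trace-norm error and the sample size in Corollary~\ref{cor:sk} are both optimal up to $p^{o(1)}$.

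\section{Optimization for the Trimmed Estimators}\label{sec:opt}

\textsc{Trim} returns one matrix per observation, and these have to be combined. Define
\[
\mathcal A_R=\{A\in\Sym:\op A\le1,\ \fro A\le R\}.
\]

\begin{proposition}\label{prop:agg}
There is a polynomial-time procedure \textsc{Aggregate} that takes matrices $T_i\in\Sym$, $i\in S$, and parameters $R,\sigma,\gamma$. It returns disjoint subsets of $S$, each paired with a matrix in the convex hull of the $T_i$. Suppose that $G_0\subseteq S$ has $|G_0|\ge8\gamma n$ and
\begin{equation}\label{eq:quantile}
\#\{i\in G_0:|\ip{A}{T_i-J^*}|>\sigma\}\le\gamma n\qquad\text{for every }A\in\mathcal A_R .
\end{equation}
Then some returned pair $(S',\bar T)$ satisfies
\[
|G_0\setminus S'|\le8\gamma n\qquad\text{and}\qquad\sup_{A\in\mathcal A_R}\ip A{\bar T-J^*}=O\big(\gamma^{-3}\sigma\sqrt{\log p}\big).
\]
\end{proposition}

The procedure adapts the multifilter of \citet{DKS18} to a semidefinite relaxation of $\mathcal A_R$, following the treatment of general norms by \citet{SCV18}.

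Aggregating the output of \textsc{Trim} directly gives a preliminary estimate in Frobenius norm. To reach the optimal trace-norm error we first remove the bias of each individual estimate. Define $U_\theta(x)\in\Sym$ by
\begin{equation}\label{eq:U}
U_{\theta,uv}(x)=\frac{x_ux_v}{4P_\theta(x_u,x_v\mid x_{-uv})}
=\frac{x_ux_v}4\Big(1+\rho_{\theta,u}+\rho_{\theta,v}+\rho_{\theta,u}\rho_{\theta,v}e^{4J_{uv}x_ux_v}\Big).
\end{equation}
This is the influence function of $J_{uv}$ in the conditional $2\times2$ table of $(x_u,x_v)$. It does not involve the partition function.

\medskip
\noindent\textbf{Algorithm 1.} Set $\gamma=\eta/24$, $N_0=2\Lambda\sqrt p$ and $\lambda=C$. Use the loss \eqref{eq:loss} and the regularizer \eqref{eq:reg}. The successive quantities $C$ are those supplied by the proof.
\begin{enumerate}
\item \emph{First round.} Run \textsc{Trim} on all observations with
\[
\K_i=\{(b,J):\op J\le\Lambda,\ \|b+Jx_i\|_\infty\le\Lambda\},
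\]
obtaining $\theta_i=(b_i,J_i)$. Run \textsc{Aggregate} on $\{J_i:w_i\ge\frac12\}$ with $R=\sqrt{N_0}$ and $\sigma=CN_0$.
\item \emph{Second round.} For each returned pair $(S',\bar J)$, run \textsc{Trim} on $S'$ with the constraint $\fro{J-\bar J}^2\le CN_0\log p$ added to every $\K_i$. For $w_i\ge\frac12$ form
\[
T_i=J_i+U_{\theta_i}(x_i).
\]
Run \textsc{Aggregate} on these matrices with $R=\sqrt p$ and $\sigma=C\sqrt p\log p$.
\item \emph{Output.} For each pair $(S'',\bar T)$ from the second round with $|S''|>n/(k+1)$, return a trace-norm projection of $\bar T$ onto $\{J\in\Sym:\op J\le\Lambda\}$.
\end{enumerate}

Every optimization step is a convex program of polynomial size. As is customary, we describe these programs as solved exactly. Optimality enters only through comparisons with explicit competitors, so inverse-polynomial accuracy affects only the constants.

\section{Concluding Remarks}

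We have shown that trimming by the share of the regularizer, followed by a one-observation correction, estimates dense Ising models at the optimal trace-norm rate at any temperature. Theorem~\ref{thm:general} holds for arbitrary convex losses and may be useful for other unnormalized models.

Several questions remain. Our bounds are sharp for a fixed corruption fraction, but do not improve as that fraction tends to zero. We do not claim that the low-temperature Frobenius rate $p^{1/4}$ is optimal, and we do not estimate the external field or the distribution in total variation. Finally, the semidefinite programs are large, and a practical implementation would need a faster solver.

\appendix
\section*{Appendix}

We use two inequalities from \citet{Tropp12}.
\begin{itemize}
\item If $A_j$ are symmetric $p\times p$ matrices with $\sum_jA_j^2\preceq I$, and $z_j$ are independent standard Gaussians, then $\Prob(\op{\sum_jz_jA_j}\ge t)\le2pe^{-t^2/2}$.
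\item (Matrix Chernoff.) If $\Gamma_i$ are independent positive semidefinite $m\times m$ matrices with $\op{\Gamma_i}\le L$, then $\Prob(\op{\sum_i\Gamma_i}\ge t)\le m2^{-t/L}$ for all $t\ge6\op{\sum_i\E\Gamma_i}$.
\end{itemize}

\section{Proof of Theorem \ref{thm:general}}

Consider one iteration, and let $N=\frac1n\sum_iw_is_i$. Replacing $Y$ by $cY$ changes the total penalty to $\lambda(N/c+c\R(Y))$. This is minimal at $c=1$, so $N=\R(Y)$. In particular $\max_js_j>0$ whenever an update takes place. Each update sets at least one more weight to zero, which bounds the number of iterations.

For $t\in(0,1)$, consider the competitor that replaces $\theta_i$ by $(1-t)\theta_i+t\theta^*$ for $i\in G_0$, keeps the other $\theta_i$, and replaces $Y$ by
\[
Y_t=Y+t\,\theta^*\otimes\theta^*/N_0 .
\]
By (C-1) it is feasible and $\R(Y_t)\le\R(Y)+tN_0$. Adding the block matrices in the definition of $\|\cdot\|_Y$ shows that $\|\theta+\theta'\|^2_{Y+Y'}\le\|\theta\|_Y^2+\|\theta'\|_{Y'}^2$. Hence
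\[
\|(1-t)\theta_i+t\theta^*\|_{Y_t}^2\le(1-t)^2s_i+tN_0,
\]
and the penalties of the other observations do not increase. Comparing objective values, dividing by $t$ and letting $t\downarrow0$ gives
\[
\frac1n\sum_{i\in G_0}w_i\Big(\ip{\nabla\ell_i(\theta_i)}{\theta_i-\theta^*}+2\lambda s_i\Big)\le2\lambda N_0 .
\]
Next, $\ip{g_i}{\theta_i}^2\le s_i\ip{g_i}{Yg_i}$. By Cauchy--Schwarz and (C-2), applied to $Y$ and to $\theta^*\otimes\theta^*$,
\[
\frac1n\sum_{i\in G_0}w_i|\ip{g_i}{\theta_i-\theta^*}|\le\tau(N+N_0).
\]
Combining the last two displays yields
\begin{equation}\label{eq:key}
\frac1n\sum_{i\in G_0}w_i\ip{\nabla\ell_i(\theta_i)-g_i}{\theta_i-\theta^*}+\frac{2\lambda}n\sum_{i\in G_0}w_is_i\le2\lambda N_0+\tau(N+N_0).
\end{equation}
Both terms on the left are nonnegative, the first by convexity.

If $N>3N_0/\gamma$, then \eqref{eq:key} with $\lambda=\tau/\gamma$ gives
\[
\frac1n\sum_{i\in G_0}w_is_i\le N_0+\frac\gamma2(N+N_0)\le\gamma N .
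\]
The update removes weight in proportion to $w_is_i$, so at most a fraction $\gamma$ of the removed weight belongs to $G_0$. At most $n$ is removed in total, which proves the first claim. At termination $N\le3N_0/\gamma$, and the right side of \eqref{eq:key} is at most $6\tau N_0/\gamma$. \qed

\section{Proof of Proposition \ref{prop:agg}}

Let $\mathcal Q$ be the set of seminorms $q$ on $\Sym$ of the form
\[
q(T)^2=\sum_j\ip{A_j}T^2,\qquad A_j\in\Sym,\quad\sum_jA_j^2\preceq I,\quad\sum_j\fro{A_j}^2\le R^2 .
\]
The forms $q^2$ make up a compact convex set, over which a linear function can be maximized by semidefinite programming. Note that $|\ip A\cdot|\in\mathcal Q$ for every $A\in\mathcal A_R$.

\paragraph{From quantiles to second moments.}
This step uses Gaussian rounding and the minimax theorem, as in \citet{DKP20}. Given $q\in\mathcal Q$, let $A=\sum_jz_jA_j$. For $t$ a large absolute multiple of $\sqrt{\log p}$, we have $A\in t\mathcal A_R$ with probability at least $0.9$. If $q(T_i-J^*)>2t\sigma$, then $|\ip A{T_i-J^*}|>t\sigma$ with probability at least $0.6$. Both events then hold with probability at least $1/2$. Taking expectations in \eqref{eq:quantile} shows that at most $2\gamma n$ indices of $G_0$ have $q(T_i-J^*)>2t\sigma$.

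By the minimax theorem, there is a single $u\in[0,1]^{G_0}$ with $\sum_i(1-u_i)\le2\gamma n$ such that $\sum_iu_iq(T_i-J^*)^2\le4t^2\sigma^2n$ for all $q\in\mathcal Q$. Put $G_1=\{i:u_i\ge\frac12\}$ and $\sigma_1=\sqrt8\,t\sigma$. Then $|G_0\setminus G_1|\le4\gamma n$ and
\begin{equation}\label{eq:core}
\sum_{i\in G_1}q(T_i-J^*)^2\le n\sigma_1^2\qquad\text{for all }q\in\mathcal Q .
\end{equation}

\paragraph{The procedure.}
Put $r=\sigma_1/\gamma$ and $L=9r/\gamma$. Starting from the indicator of $S$, process each nonzero weight vector $w$ as follows, considering only the indices in its support. Let $\bar T$ be the $w$-weighted mean of the $T_i$, and choose $q\in\mathcal Q$ to maximize $\sum_iw_iq(T_i-\bar T)^2$.

If the maximum is at most $4nL^2/\gamma$, return $(\{i:w_i\ge\frac12\},\bar T)$. Otherwise call an index $a$ \emph{heavy} if the $q$-ball of radius $2r$ around $T_a$ has weight at least $\gamma n$. Discard $w$ if no index is heavy. If some index $a$ is heavy, fix it and put $d_i=q(T_i-T_a)$.
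\begin{itemize}
\item \emph{Split.} Suppose that some heavy $a'$ has $d_{a'}>L$. The shells $\{i:|d_i-\xi|\le2r\}$ with $\xi=2r+5rj$, $0\le j\le\lfloor1/\gamma\rfloor$, are disjoint. Choose one of weight less than $\gamma n$. Process separately the restrictions of $w$ to $\{d_i\le\xi\}$ and $\{d_i>\xi\}$. These contain the balls around $T_a$ and $T_{a'}$ respectively, so each has weight at least $\gamma n$.
\item \emph{Filter.} Otherwise replace $w_i$ by $w_i(1-d_i^2/\max_jd_j^2)$ and continue.
\end{itemize}
Each step partitions or shrinks a support. Hence there are $O(n)$ steps, and the returned sets are disjoint.

\paragraph{Analysis.}
We follow a branch on which $G_1$ loses weight at most $2\gamma n$, so that $w(G_1)\ge2\gamma n$ throughout. Call $i\in G_1$ \emph{near} if $q(T_i-J^*)\le r$. By \eqref{eq:core}, at most $\gamma^2n$ indices of $G_1$ are not near. The near indices thus have weight at least $\gamma n$. They are within $2r$ of each other, so they are heavy, and the branch is not discarded.

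In a split, the near indices all lie on one side, since otherwise they would all lie in the chosen shell. Following that side loses at most $\gamma^2n$. A branch has at most $1/\gamma$ splits, for a total loss of at most $\gamma n$.

In a filtering step, $q(T_a-J^*)\le L+r$. Therefore
\[
\sum_{i\in G_1}w_id_i^2\le n(\sigma_1+L+r)^2\le4nL^2\le\gamma\sum_iw_iq(T_i-\bar T)^2\le\gamma\sum_iw_id_i^2 .
\]
So all filtering steps on the branch together remove at most $\gamma n$ from $G_1$.

At the end of the branch, at most $4\gamma n$ indices of $G_1$ have $w_i<\frac12$. This gives $|G_0\setminus S'|\le8\gamma n$. For every $q\in\mathcal Q$, the triangle inequality, the stopping rule and \eqref{eq:core} give
\[
\sqrt{w(G_1)}\;q(\bar T-J^*)\le\sqrt{4nL^2/\gamma}+\sqrt n\,\sigma_1 .
\]
Hence $q(\bar T-J^*)=O(\gamma^{-3}\sigma_1)$. \qed

\section{Results for Ising Models}

Expectations in this section are under $P_{\theta^*}$, and we omit the subscript $\theta^*$ from $f,\rho,\zeta$ and $U$. Write $\E_v$ and $\E_{uv}$ for conditional expectation given $x_{-v}$ and $x_{-uv}$, and let $m_v=\E_vx_v=\tanh f_v$. Call $x$ \emph{regular} if $W(x)\le e^\Lambda$. Let $x^v$ be $x$ with its $v$th coordinate flipped, and define
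\[
\partial_v\phi(x)=\tfrac12x_v\big(\phi(x)-\phi(x^v)\big),\qquad \nabla\phi=(\partial_v\phi)_{v\le p} .
\]
The function $\partial_v\phi$ does not depend on $x_v$. The definitions of $\zeta$, $U$ and $\rho_v=P_{\theta^*}(x^v)/P_{\theta^*}(x)$ give
\begin{equation}\label{eq:ibp}
\E_v[\zeta_v\phi]=\partial_v\phi,\qquad\E_{uv}[U_{uv}\phi]=\partial_u\partial_v\phi,\qquad\E_v[\rho_v\phi]=\E_v[\phi(x^v)].
\end{equation}
Put $\kappa_{uv}=\frac14x_ux_v(e^{4J^*_{uv}x_ux_v}-1)$. For $u\ne v$ we have $\rho_v(x^u)=\rho_v(x)e^{4J^*_{uv}x_ux_v}$. Together with \eqref{eq:U}, this gives
\begin{equation}\label{eq:kappa}
U_{uv}=\zeta_u\zeta_v+\rho_u\rho_v\kappa_{uv},\qquad\partial_u\zeta_v=-\rho_v\kappa_{uv} .
\end{equation}
We have $|\kappa_{uv}-J^*_{uv}|\le2e^{4\Lambda}(J^*_{uv})^2$, and each row of $J^*$ has Euclidean norm at most $\Lambda$. So $\kappa-J^*$ has absolute row sums at most $C$, and $\op\kappa\le C$ at every $x$. This is why a spectral bound can take the place of a width bound.

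For a scalar function $\phi$ and a vector field $V=(V_v)_{v\le p}$, define pointwise
\[
[\phi]^2=\phi^2+\|\nabla\phi\|^2,\qquad[V]^2=\sum_v[V_v]^2 .
\]
For a constant matrix $A$ we have $[AV]\le\op A[V]$. From $|\partial_v(\phi\psi)|\le|\phi||\partial_v\psi|+|\psi(x^v)||\partial_v\phi|$ we get $[\phi\psi]\le3[\phi][\psi]$. Finally, \eqref{eq:kappa} and $\rho_v=2x_v\zeta_v-1$ give $[\zeta_v],[\rho_v]\le CW^2$, while $[m_v]\le1+\Lambda$.

\subsection{Useful lemmas}

Define the divergence of a vector field by $\delta(V)=\sum_v\zeta_v\,\E_vV_v$. By \eqref{eq:ibp}, it is the unique function satisfying
\begin{equation}\label{eq:adjoint}
\E[\delta(V)\,\phi]=\E\sum_vV_v\,\partial_v\phi\qquad\text{for all }\phi .
\end{equation}

\begin{lemma}\label{lem:bochner}
For every vector field $V$, we have $\E\,\delta(V)^2\le C\,\E\big(W^4[V]^2\big)$, and pointwise $|\delta(V)|\le3W^2\sqrt p\,[V]$.
\end{lemma}

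\begin{proof}
Let $F_v=\E_vV_v=V_v-(x_v-m_v)\partial_vV_v$. Then $\|F\|\le3[V]$. Since $|\zeta_v|\le W^2$, the pointwise bound follows.

Because $F_v$ does not depend on $x_v$, we have $\partial_u\partial_v(F_uF_v)=\partial_vF_u\,\partial_uF_v$ for $u\ne v$. Expanding the square and using \eqref{eq:ibp} and \eqref{eq:kappa} gives the Bochner identity
\[
\E\,\delta(V)^2=\E\sum_v\zeta_v^2F_v^2-\E\sum_{u\ne v}\kappa_{uv}(\rho_uF_u)(\rho_vF_v)+\E\sum_{u\ne v}\partial_vF_u\,\partial_uF_v .
\]
Since $\op\kappa\le C$, the first two terms total at most $C\,\E(W^4\|F\|^2)$. The third is at most $\E\sum_{u\ne v}(\partial_uF_v)^2$.

The function $F_v$ averages the two values of $V_v$ over $x_v$, with weights $(1\pm m_v)/2$. Also $|\partial_um_v|\le|J^*_{uv}|$. Hence
\[
|\partial_uF_v(x)|\le|\partial_uV_v(x)|+|\partial_uV_v(x^v)|+|J^*_{uv}|\,|\partial_vV_v(x)| .
\]
Square and sum over $u\ne v$. For the middle term use the last identity in \eqref{eq:ibp} with $\rho_v\le W^2$, and for the last term use $\sum_u(J^*_{uv})^2\le\Lambda^2$. The expectation of the sum is at most $C\,\E(W^2[V]^2)$.
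\end{proof}

For a direction $\Delta=(d,D)\in\mathbb R^p\times\Sym$, write
\[
y=d+Dx,\qquad\dot U=\frac{d}{dt}\Big|_{t=0}U_{\theta^*+t\Delta},\qquad\|\Delta\|_P^2=\|d\|^2+\fro D^2+\E\|y\|^2 .
\]
For $Y=\sum_a\Delta_a\otimes\Delta_a$, let $\trP Y=\sum_a\|\Delta_a\|_P^2$. Both $\sum_a\fro{D_a}^2$ and $\sum_a\|D_ax\|^2$ are at most $p\op{\sum_aD_a^2}$. The regularizer \eqref{eq:reg} therefore satisfies, whatever the covariance of $x$,
\begin{equation}\label{eq:dominate}
\trP Y\le3\R(Y).
\end{equation}
For $A\in\Sym$, define three linear functionals of $\Delta$:
\[
\nu_0(\Delta)=\zeta^\top y,\qquad\nu_1(\Delta)=\zeta^\top Ay-\ip AD,\qquad\nu_2(\Delta)=\ip A{D+\dot U}.
\]
Up to sign, $\nu_0$ is the gradient of the loss at $\theta^*$. The functionals $\nu_1$ and $\nu_2$ are the noise terms of the two rounds.

\begin{lemma}\label{lem:moments}
Let $\op A\le1$ and $j\in\{0,1,2\}$. Then $\E\ip AU^2\le Cp$ and $\E\,\nu_j(\Delta)^2\le C\|\Delta\|_P^2$. At regular points, $|\ip AU|\le Cp$ and $|\nu_j(\Delta)|\le Cp\|\Delta\|_P$.
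\end{lemma}

\begin{proof}
We claim that all four quantities are divergences:
\begin{align*}
\ip AU&=\delta(A\zeta),\qquad\nu_0=\delta(y),\\
\nu_1&=\delta(V'),\qquad\ \ V'_u=(Ay)_u-2m_u(AD)_{uu},\\
\nu_2&=2\delta(V''),\qquad V''_u=\sum_vA_{uv}\psi_{uv},\quad\text{where }\psi_{uv}=-\rho_vy_v+D_{uv}x_u(1+\rho_v).
\end{align*}
The first identity follows from \eqref{eq:ibp} and \eqref{eq:adjoint}. The second holds because $y_v$ does not depend on $x_v$. The third follows from $(Ay)_u=\E_u(Ay)_u+(x_u-m_u)(AD)_{uu}$ and $\zeta_u(x_u-m_u)=1-2m_u\zeta_u$.

For the fourth, fix $u\ne v$ and condition on $x_{-uv}$. Up to an additive constant, $d^\top x+\frac12x^\top Dx$ equals $H=h_1x_u+h_2x_v+h_3x_ux_v$, where $h_3=D_{uv}$. Thus $y_u=h_1+h_3x_v$ and $y_v=h_2+h_3x_u$. Differentiating the first expression in \eqref{eq:U} gives $\dot U_{uv}=U_{uv}(\E_{uv}H-H)$. Write a test function as $\phi=c_0+c_1x_u+c_2x_v+c_3x_ux_v$. By \eqref{eq:ibp},
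\begin{align*}
\E_{uv}[(D_{uv}+\dot U_{uv})\phi]
&=h_3\E_{uv}\phi+c_3\E_{uv}H-(h_1c_2+h_2c_1+h_3c_0)\\
&=\E_{uv}\big[c_1(2h_3x_u-y_v)+c_3x_vy_v\big]+\E_{uv}\big[c_2(2h_3x_v-y_u)+c_3x_uy_u\big].
\end{align*}
Since $\partial_u\phi=c_1+c_3x_v$, the last identity in \eqref{eq:ibp} shows that these two terms are $\E_{uv}[\psi_{uv}\partial_u\phi]$ and $\E_{uv}[\psi_{vu}\partial_v\phi]$. Multiplying by $A_{uv}$, summing, and comparing with \eqref{eq:adjoint} proves the claim.

Now $[A\zeta]\le CW^2\sqrt p$ and $[y]^2=\|y\|^2+\fro D^2$. Also $\sum_v|A_{uv}D_{uv}|\le\|D_u\|$, where $D_u$ is the $u$th row of $D$. The rules for $[\,\cdot\,]$ therefore give $[V'],[V'']\le CW^2[y]$.

Since $[y]^2\le3p\|\Delta\|_P^2$ at every point, the pointwise bounds follow from Lemma~\ref{lem:bochner}. So do the moment bounds, because (IS2) gives $\E W^8\le C$ and
\[
\E\big(W^8[y]^2\big)\le e^{8\Lambda}\,\E\big([y]^2\big)+3p^{-1}\|\Delta\|_P^2\le C\|\Delta\|_P^2 .\qedhere
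\]
\end{proof}

\begin{lemma}\label{lem:tail}
If $\op A\le1$, then $\Prob(\|A\zeta\|_\infty>C\log p)\le4/p$.
\end{lemma}

\begin{proof}
The argument is a version of Stein's method for concentration \citep{Chatterjee07}. Let $\|a\|\le1$ and $X=a^\top\zeta=\delta(a)$. By \eqref{eq:kappa}, $\op\kappa\le C$ and $|\partial_v\zeta_v|\le W^2$, we have $\|\nabla X\|\le C_1W^2$ for some $1\le C_1\le C$. Put $C_0=C_1e^{2\Lambda}$.

For $t\ge1$, let $g(s)=\min\{1,(s-t+1)_+\}$. Then $\|\nabla g(X)\|\le\|\nabla X\|$. At a regular point, $\nabla g(X)=0$ unless $X>t-3C_0$. By \eqref{eq:adjoint} and (IS2),
\[
t\,\Prob(X>t)\le\E[Xg(X)]\le\E\|\nabla g(X)\|\le C_0\,\Prob(X>t-3C_0)+C_0p^{-2}.
\]
Induction on $j$ gives $\Prob(X>3jC_0)\le2^{-j}+p^{-2}$. Take $j=\lceil2\log_2p\rceil$ and apply a union bound over the rows of $A$ and their negatives.
\end{proof}

\begin{lemma}\label{lem:sample}
Suppose that $p\ge100/\gamma$ and $n\ge Cp^2\log p$. With probability at least $1-p^{-5}$, the clean sample has the following properties.
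\begin{enumerate}
\item[(a)] At most $\gamma n$ of its points are not regular.
\item[(b)] For every $\Delta$, the sum of $\nu_0(\Delta)^2$ over its regular points is at most $Cn\|\Delta\|_P^2$.
\item[(c)] For every $A\in\Sym$ with $\op A\le1$ and every $Y\succeq0$, all but $\gamma n/2$ of its regular points satisfy
\[
\|A\zeta\|_\infty\le C\log p,\qquad|\ip AU|\le C\sqrt p,\qquad\max_{j=1,2}\ \sup_{\Delta\otimes\Delta\preceq Y}\nu_j(\Delta)^2\le C\trP Y .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (IS2) and Hoeffding's inequality.

Fix $A$ and $j$. Equip the parameter space, whose dimension is at most $p^2$, with the norm $\|\cdot\|_P$. By Lemma~\ref{lem:moments}, the quadratic form $\Delta\mapsto\nu_j(\Delta)^2\,\mathbf 1\{x\text{ regular}\}$ has norm at most $Cp^2$, and its mean has norm at most $C$. By the matrix Chernoff inequality, its sample average has norm at most $C$ with probability at least $1-p^{-10}$. For $j=0$ this is (b).

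For (c), still with $A$ fixed, let $Q_A$ be the supremum over $Y$ of the fraction of sample points that are regular and violate one of the three inequalities. If $Y=\sum_a\Delta_a\otimes\Delta_a$, then
\[
\sup_{\Delta\otimes\Delta\preceq Y}\nu_j(\Delta)^2\le\sum_a\nu_j(\Delta_a)^2 .
\]
On the event just described, the sum of the right side over the regular points is at most $Cn\trP Y$, simultaneously for all $Y$. Take the thresholds in (c) large enough. Markov's inequality and Lemmas~\ref{lem:moments} and~\ref{lem:tail} then give $\E Q_A\le\gamma/4$.

Changing one sample point changes $Q_A$ by at most $1/n$. By the bounded differences inequality, $\Prob(Q_A>\gamma/2)\le e^{-\gamma^2n/8}$. Take a union bound over a $1/p$-net of the unit spectral ball of $\Sym$, which can be chosen of size at most $(3p)^{p^2}$.

To pass from the net to an arbitrary $A$, note that $A\zeta$, $\ip AU$, $\nu_1$ and $\nu_2$ are linear in $A$. At a regular point, $\|\zeta\|\le C\sqrt p$ and the pointwise bounds of Lemma~\ref{lem:moments} apply. So a perturbation of spectral norm $1/p$ changes the first two quantities by at most $C$. It changes $\nu_j(\Delta)$ by at most $C\|\Delta\|_P\le C\sqrt{\trP Y}$.
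\end{proof}

\begin{lemma}\label{lem:taylor}
Let $x$ be regular, and let $\theta=\theta^*+\Delta=(b,J)$ satisfy $\op J\le\Lambda$ and $\|f_\theta(x)\|_\infty\le\Lambda$. For every $A\in\Sym$ with $\op A\le1$,
\[
|\ip A{U_\theta-U-\dot U}|\le C\big(1+\|A\zeta\|_\infty\big)\|y\|^2+C\fro D^2 .
\]
\end{lemma}

\begin{proof}
Both hypotheses hold along the segment $\theta^*+t\Delta$, $0\le t\le1$. We treat separately the two terms of $U_{uv}$ in \eqref{eq:kappa}, a decomposition that is valid for every parameter.

Write $\zeta_\theta=\zeta+\dot\zeta+e$. Then $|e_v|\le Cy_v^2$ and $\|\zeta_\theta-\zeta\|\le C\|y\|$. The remainder of the first term is
\[
2e^\top A\zeta+(\zeta_\theta-\zeta)^\top A(\zeta_\theta-\zeta),
\]
whose absolute value is at most $C(1+\|A\zeta\|_\infty)\|y\|^2$.

Along the segment, the second derivative of $\rho_u\rho_v\kappa_{uv}$ has absolute value at most
\[
C\Big(|J^*_{uv}+tD_{uv}|\,(y_u^2+y_v^2)+|D_{uv}|\,(|y_u|+|y_v|)+D_{uv}^2\Big).
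\]
Multiply by $|A_{uv}|$ and sum. The rows of $A$ and of $J^*+tD$ have norms at most $1$ and $\Lambda$. By Cauchy--Schwarz in each row, the sum is at most $C(\|y\|^2+\fro D^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The sets returned in the second round are disjoint, so at most $k$ of them have size greater than $n/(k+1)$. The running time follows from Theorem~\ref{thm:general} and Proposition~\ref{prop:agg}. If $p<100/\gamma$, the zero matrix satisfies the stated bounds, and we return it instead. Otherwise we work on the event of Lemma~\ref{lem:sample}. This event depends only on the clean sample, and its conclusions pass to every subset of that sample.

\paragraph{The output of \textsc{Trim}.}
Let $G_0\subseteq S$ be any set of regular good observations with $\theta^*\in\K_i$ for $i\in G_0$. Condition (C-1) holds by (IS1). Condition (C-2) holds with $\tau=C$, by Lemma~\ref{lem:sample}(b) and \eqref{eq:dominate}.

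Put $\Delta_i=\theta_i-\theta^*=(d_i,D_i)$ and $y_i=d_i+D_ix_i$. On $\K_i$, the second derivative of the loss in each local field is at least $e^{-2\Lambda}$. So Theorem~\ref{thm:general} gives
\[
\frac1n\sum_{i\in G_0}w_i\big(\|y_i\|^2+\|\theta_i\|_Y^2\big)\le CN_0 .
\]
At most $2\gamma n$ indices of $G_0$ have $w_i<\frac12$. By Markov's inequality, all but $\gamma n$ of the others have $\|y_i\|^2+\|\theta_i\|_Y^2\le CN_0$. Set $Y'=2CN_0Y+2\theta^*\otimes\theta^*$. Then all but $3\gamma n$ indices of $G_0$ satisfy
\begin{equation}\label{eq:fit}
w_i\ge\tfrac12,\qquad\|y_i\|^2\le CN_0,\qquad\Delta_i\otimes\Delta_i\preceq Y',\qquad\text{where }\trP Y'\le CN_0^2 .
\end{equation}

\paragraph{First round.}
Let $G_0$ consist of all regular good observations, so that $|G_0|\ge h-\gamma n$. Fix $A\in\mathcal A_R$ with $R=\sqrt{N_0}$. By the definition of $\nu_1$, evaluated at $x_i$,
\[
|\ip A{J_i-J^*}|\le\|y_i\|\,\|A\zeta(x_i)\|+|\nu_1(\Delta_i)| .
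\]
Apply Lemma~\ref{lem:sample}(b) to the directions $(A_u,0)$, where $A_u$ ranges over the rows of $A$. This gives $\sum_{i\in G_0}\|A\zeta(x_i)\|^2\le CnN_0$. So $\|A\zeta(x_i)\|^2\le CN_0$ with at most $\gamma n/2$ exceptions. Together with Lemma~\ref{lem:sample}(c) for $Y'$, this verifies \eqref{eq:quantile} with $\sigma=CN_0$ on the indices satisfying \eqref{eq:fit}.

Proposition~\ref{prop:agg} now yields a pair $(S',\bar J)$ in which $S'$ contains at least $h-12\gamma n$ regular good observations. The matrix $\bar J$ is a convex combination of the $J_i$, so $\bar D=\bar J-J^*$ has $\op{\bar D}\le2\Lambda$. Testing against the multiple $\bar D/\max\{2\Lambda,\fro{\bar D}/R\}\in\mathcal A_R$ gives
\[
\fro{\bar D}^2\le CN_0\sqrt{\log p}\,\max\big\{2\Lambda,\ \fro{\bar D}/\sqrt{N_0}\big\}.
\]
Therefore
\begin{equation}\label{eq:round1}
\fro{\bar J-J^*}^2\le CN_0\log p .
\end{equation}

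\paragraph{Second round.}
Consider the run on this pair. By \eqref{eq:round1}, $\theta^*$ satisfies the added constraint. So \eqref{eq:fit} holds for at least $h-15\gamma n\ge8\gamma n$ regular good indices. The added constraint also gives $\fro{D_i}^2\le CN_0\log p$.

For $A\in\Sym$ with $\op A\le1$, and with all functions evaluated at $x_i$,
\[
\ip A{T_i-J^*}=\ip AU+\nu_2(\Delta_i)+\ip A{U_{\theta_i}-U-\dot U}.
\]
By Lemma~\ref{lem:sample}(c) and Lemma~\ref{lem:taylor}, with at most $\gamma n/2$ exceptions the three terms have absolute values at most $C\sqrt p$, $CN_0$ and $CN_0\log p$. This is \eqref{eq:quantile} with $\sigma=C\sqrt p\log p$.

Proposition~\ref{prop:agg} yields a pair $(S'',\bar T)$ with $|S''|\ge h-23\gamma n>n/(k+1)$. Removing the diagonal of a symmetric matrix at most doubles its spectral norm, so
\[
\|\bar T-J^*\|_*\le2\sup_{A\in\mathcal A_{\sqrt p}}\ip A{\bar T-J^*}\le C\sqrt p\,(\log p)^{3/2}.
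\]
The final projection at most doubles this error. The Frobenius bound follows from $\fro{\widehat J-J^*}^2\le2\Lambda\|\widehat J-J^*\|_*$. \qed

\subsection{Proof of Corollaries \ref{cor:width} and \ref{cor:sk}}

For a model of width at most $\Lambda$, we have $\op{J^*}\le\Lambda$, $\|b^*\|\le\Lambda\sqrt p$ and $W\le e^\Lambda$ everywhere. This proves Corollary~\ref{cor:width}.

For the SK model, with probability $1-o(1)$ we have $\op{J^*}\le3\beta$ and $\fro{J^*}^2\ge\beta^2p/2$. Hence $\|J^*\|_*\ge\beta p/6$.

We verify (IS2) by a cavity argument. Tail bounds of this kind for the local fields are the key observation of \citet{CK24}. Let $P^{(v)}$ be the Ising model obtained by deleting vertex $v$. The marginal law of $x_{-v}$ under $P_{\theta^*}$ has density proportional to $\cosh f_v$ with respect to $P^{(v)}$, and the normalizing constant is at least one. So, for $t\ge0$,
\[
\E_{\theta^*}e^{t|f_v|}\le\E_{P^{(v)}}e^{(t+1)|f_v|}.
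\]
The measure $P^{(v)}$ is independent of the $v$th row of $J^*$. The average of the right side over $J^*$ is therefore at most $2\exp\big((t+1)b_0+(t+1)^2\beta^2/2\big)$.

For every $s\ge0$,
\[
W^8\mathbf 1\{W>e^\Lambda\}\le e^{-s\Lambda}\sum_ve^{(8+s)|f_v|}.
\]
Take $s=\sqrt{\log p}$ and $\Lambda=a\sqrt{\log p}$, with $a=a(\beta,b_0)$ large. The left side of (IS2) then has mean at most $p^{-3}$ over $J^*$. So (IS2) holds with probability at least $1-1/p$. For this $\Lambda$ we have $C=p^{o(1)}$, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Corollary \ref{cor:cov}}

Use the regularizer $\R(Y)=\sum_a\|b_a\|^2+M\sum_a\fro{J_a}^2$. It satisfies \eqref{eq:dominate}, because $M\ge1$ and $\E\|Dx\|^2\le M\fro D^2$.

Suppose that $\fro{J'-J^*}\le r$. Run the first round with the origin of the parameter space moved to $(0,J')$ and with $N_0=\sqrt M\,r$. The derivation of \eqref{eq:fit} and \eqref{eq:round1} is unchanged. It loses at most $11\gamma n$ good observations, and produces a matrix whose squared Frobenius error is at most $Lr$, where $L=C\sqrt M\log p$.

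Start from $J'=0$ and $r_0=\Lambda\sqrt p$. Repeat this round on every returned pair, with $r_{t+1}=\sqrt{Lr_t}$. After $T=1+\lceil\log_2\log_2p\rceil$ rounds we have $r_T\le2\Lambda L$. The sets at each level are disjoint, so the running time remains polynomial.

Use $\gamma=\eta/(24T)$ throughout. The total loss is then less than $\eta n$, so we may keep only the final sets of size greater than $n/(k+1)$. This choice of $\gamma$ multiplies each $C$ by $T^{O(1)}=O(\log p)$, which accounts for the additional logarithm in both the sample size and the error. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let $P_0$ and $P_Z$ be the models with interaction matrices $J^0$ and $J^0+sZ$. Put $H(x)=s\sum_{u<v}Z_{uv}x_ux_v$, so that
\[
\mathrm{KL}(P_Z\,\|\,P_0)=\E_{P_Z}H-\log\E_{P_0}e^H .
\]
By Jensen's inequality, $\log\E_{P_0}e^H$ has nonnegative mean over $Z$. Gaussian integration by parts therefore gives
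\begin{equation}\label{eq:kl}
\E_Z\,\mathrm{KL}(P_Z\,\|\,P_0)\le\E_Z\E_{P_Z}H=s^2\sum_{u<v}\E_Z\mathrm{Var}_{P_Z}(x_ux_v)\le\frac{s^2p^2}2 .
\end{equation}

Since $\|Z\|_*\ge\fro Z^2/\op Z$, the median of $\|Z\|_*$ is at least $p^{3/2}/3$ for large $p$. The trace norm is $\sqrt{2p}$-Lipschitz in the independent entries of $Z$. By Anderson's inequality and Gaussian concentration, for every fixed $A\in\Sym$,
\[
\Prob\big(\|Z-A\|_*\le p^{3/2}/4\big)\le\Prob\big(\|Z\|_*\le p^{3/2}/4\big)\le e^{-p^2/576}.
\]
Say that a list \emph{succeeds} if one of its members is within $sp^{3/2}/4$ of $J^*$. A list of at most $p$ matrices that is independent of $Z$ succeeds with probability at most $\pi=pe^{-p^2/576}$.

Suppose first that $s\le\epsilon/(10p)$. By \eqref{eq:kl} and Pinsker's inequality, the total variation distance between $P_Z$ and $P_0$ has mean at most $sp/2\le\epsilon/20$. The adversary couples each clean observation optimally with a draw from $P_0$. It substitutes these draws if at most $\epsilon n$ of them differ from the clean observations, which happens with probability at least $0.95$. The coupled sample has law $P_0^{\otimes n}$ for every $Z$, so it is independent of $Z$. The probability of success is thus at most $0.05+\pi<0.1$.

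Suppose next that $s\le1/(100\sqrt n)$. The adversary changes nothing. By \eqref{eq:kl}, the mutual information between $Z$ and the sample is at most $ns^2p^2/2\le p^2/20000$. By Fano's inequality, the probability of success is at most
\[
\frac{p^2/20000+\log2}{\log(1/\pi)},
\]
which is less than $0.1$ for large $p$. \qed

\end{document}
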